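# A Short Convergence Proof for Accelerated Randomized Coordinate Descent on Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Li, Bao and Zhang gave two error bounds for the Nesterov accelerated randomized coordinate descent method (NARCD). We give a short, self-contained proof for matrices with unit columns and any rank, and for any right-hand side. An orthogonal projector replaces the calculations with the pseudoinverse, the contraction factors telescope, and the rate follows from the inequality $1-\beta\le-\log\beta$. The result is a single inequality that is slightly stronger than both bounds. The printed form of the first bound lacks a weight in the norm of the initial error. We restore the weight and show by an example that the bound is false without it. We also give a short proof of the same authors' bound for the momentum method with a small momentum parameter.

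**Keywords:** Nesterov acceleration; randomized coordinate descent; momentum; least squares

**MSC:** 65F10; 65F20

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We seek a least-squares solution of

$$Ax=b,\tag{1}$$

that is, a vector $x^*$ with $A^TAx^*=A^Tb$. The system may be inconsistent and $A$ may have any rank. Throughout, the columns of $A$ satisfy

$$\|A_i\|=1,\qquad i=1,\dots,n.\tag{2}$$

Randomized coordinate descent [1] draws an index $i$ uniformly and minimizes the residual along that coordinate:

$$x_{k+1}=x_k+\langle A_i,b-Ax_k\rangle e_i.\tag{3}$$

Wang, Li, Bao and Zhang [2] studied two accelerations of (3). Their main result, [2, Theorem 1], concerns NARCD. Its proof follows Nesterov's analysis of accelerated coordinate descent [3], as adapted to the Kaczmarz method by Liu and Wright [4]. One shows that a potential contracts, introduces two sequences of weights, and solves a coupled pair of recursive inequalities for them.

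Related methods have been analyzed by estimate sequences [5,6]. The shortest earlier argument we know for a bound of this form is that of Nesterov and Stich [7]. It uses a linear relation between the two weights and then an induction on a nonlinear recurrence. Its linear rate assumes strong convexity, which for (1) means full column rank. The main linear rates in [8–10] are for constant parameters, and hence for a different iteration. For the deterministic gradient method, Kim and Yang [11, Section 4.2.2] expressed Nesterov's varying parameters through hyperbolic functions.

In this paper, we prove the NARCD theorem from two short lemmas. The potential is Nesterov's, and the hyperbolic substitution is of the kind used in [11]. The simplification comes from two observations. First, the logarithm of each contraction factor is an integral of $\tanh$, which reduces the growth analysis to one line. Second, the pseudoinverse norm in the theorem is the length of an orthogonal projection, so rank deficiency needs no separate argument.

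One correction to the statement is necessary. Inequality (11) of [2] is printed with $\|A(x_0-x^*)\|^2$ on the right, and in that form it is false (Section 4.1). We prove it with $\|A(x_0-x^*)\|^2_{(AA^T)^+}$. This is the quantity that the original argument reaches in [2, (23)], and it matches [4, Theorem 5.1]. The hypotheses and constants are unchanged.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the $i$th coordinate vector, $M^+$ for the Moore–Penrose pseudoinverse, and $\|z\|_M^2=z^TMz$. The number $\lambda_1=1/\|(AA^T)^+\|$ is the smallest nonzero eigenvalue of $AA^T$. The symbol $E_k$ denotes expectation over the index drawn at step $k$, given the earlier indices. The matrix $P=A^T(AA^T)^+A$ is the orthogonal projector onto the range of $A^T$. Hence $AP=A$, and for every $z$,

$$\|Pz\|^2=\|Az\|^2_{(AA^T)^+}\le\lambda_1^{-1}\|Az\|^2.\tag{4}$$

Section 2 contains the whole proof of the main theorem. Section 3 treats the momentum method. Section 4 gives two examples that show the limits of the main theorem, and Section 5 concludes.

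## 2. Randomized Coordinate Descent with Nesterov's Acceleration

Under (2), the method of [2] is the following.

> **Algorithm 1** (NARCD)
>
> **Input:** $A$, $b$, $x_0$, and $\lambda\in[0,\lambda_1]$ with $\lambda<n^2$. Put $v_0=x_0$ and $\gamma_{-1}=0$.
>
> For $k=0,1,2,\dots$:
>
> 1. Let $\gamma_k$ be the larger root of
> $$\gamma_k^2-\frac{\gamma_k}{n}=\Big(1-\frac{\lambda\gamma_k}{n}\Big)\gamma_{k-1}^2.\tag{5}$$
> 2. Put
> $$\alpha_k=\frac{n-\lambda\gamma_k}{\gamma_k(n^2-\lambda)},\qquad\beta_k=1-\frac{\lambda\gamma_k}{n}.\tag{6}$$
> 3. Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past, and put
> $$\begin{aligned}y_k&=\alpha_kv_k+(1-\alpha_k)x_k,\\ x_{k+1}&=y_k+\langle A_i,b-Ay_k\rangle e_i,\\ v_{k+1}&=\beta_kv_k+(1-\beta_k)y_k+\gamma_k\langle A_i,b-Ay_k\rangle e_i.\end{aligned}$$

**Remark 1.** Since $\lambda_1\le\operatorname{trace}(A^TA)=n$, the condition $\lambda<n^2$ excludes only $n=\lambda=1$, where $\alpha_k$ is undefined.

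**Lemma 1.** *Let $\lambda>0$ and $s=\sqrt\lambda/n$. For all $k\ge0$ we have $\gamma_k\ge1/n$ and $1-s<\beta_k<1$. Moreover, there are numbers $\theta_k\ge ks/2$, with $\theta_0=0$, such that*

$$\sqrt\lambda\,\gamma_{k-1}=\tanh\theta_k,\qquad\beta_k=\frac{\cosh^2\theta_k}{\cosh^2\theta_{k+1}}.\tag{7}$$

**Proof.** Put $t_k=\sqrt\lambda\,\gamma_{k-1}$, so that $t_0=0$ and $\beta_k=1-st_{k+1}$. Multiplied by $\lambda$, (5) says that $t_{k+1}$ is the larger root of

$$p(t)=(1-st)(1-t_k^2)-(1-t^2).$$

Here $0<s<1$. If $0\le t_k<1$, then $p(s)\le0<p(1)$, and so $s\le t_{k+1}<1$. By induction this holds for all $k$, which gives the bounds on $\gamma_k$ and $\beta_k$.

Write $t_k=\tanh\theta_k$. Since $1-\tanh^2=1/\cosh^2$, the equation $p(t_{k+1})=0$ is the formula for $\beta_k$ in (7). In particular $\theta_{k+1}>\theta_k$, and

$$st_{k+1}=1-\beta_k\le-\log\beta_k=2\int_{\theta_k}^{\theta_{k+1}}\tanh\theta\,d\theta\le2(\theta_{k+1}-\theta_k)\,t_{k+1}.\tag{8}$$

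Thus $\theta_{k+1}-\theta_k\ge s/2$. □

**Lemma 2.** *Let $\lambda>0$ and $\Phi_k=\gamma_{k-1}^2\|A(x_k-x^*)\|^2+\|P(v_k-x^*)\|^2$. Then $E_k\Phi_{k+1}\le\beta_k\Phi_k$.*

**Proof.** Write $\alpha,\beta,\gamma$ for $\alpha_k,\beta_k,\gamma_k$, and $x,y,v$ for $x_k-x^*$, $y_k-x^*$, $v_k-x^*$. Put

$$w=\beta v+(1-\beta)y,\qquad g=A^TAy,\qquad c=\gamma^2-\gamma/n=\beta\gamma_{k-1}^2\ge0.$$

By (6), $\beta+(1-\beta)\alpha=n\gamma\alpha$. Since $y-x=\alpha(v-x)$, it follows that $w-x=n\gamma(y-x)$, that is,

$$\frac\gamma n\,w=\gamma^2y-cx.\tag{9}$$

The normal equations give $\langle A_i,b-Ay_k\rangle=-g_i$. As $\|A_i\|=1$ and $P$ is an orthogonal projector,

$$\begin{aligned}\gamma^2\|A(x_{k+1}-x^*)\|^2&=\gamma^2\|Ay-g_iA_i\|^2=\gamma^2\|Ay\|^2-\gamma^2g_i^2,\\ \|P(v_{k+1}-x^*)\|^2&\le\|Pw-\gamma g_ie_i\|^2=\|Pw\|^2-2\gamma g_i(Pw)_i+\gamma^2g_i^2.\end{aligned}$$

When these lines are added, the terms in $g_i^2$ cancel. Average over $i$ and use $\langle g,Pw\rangle=\langle Ay,Aw\rangle$:

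$$\begin{aligned}E_k\Phi_{k+1}&\le\|Pw\|^2+\gamma^2\|Ay\|^2-\frac{2\gamma}n\langle Ay,Aw\rangle\\ &=\|Pw\|^2-\gamma^2\|Ay\|^2+2c\langle Ay,Ax\rangle\\ &\le\beta\|Pv\|^2-c\|Ay\|^2+2c\langle Ay,Ax\rangle\\ &\le\beta\|Pv\|^2+c\|Ax\|^2=\beta\Phi_k.\end{aligned}\tag{10}$$

The second line uses (9). The third uses $\|Pw\|^2\le\beta\|Pv\|^2+\frac{\lambda\gamma}n\|Py\|^2$, which is convexity, and $\lambda\|Py\|^2\le\|Ay\|^2$, which follows from (4). □

**Theorem 1.** *Assume (2), let $x^*$ be any least-squares solution of (1), and run Algorithm 1 with $\lambda\in[0,\lambda_1]$, $\lambda<n^2$. Put*

$$R=\|A(x_0-x^*)\|_{(AA^T)^+},\qquad\sigma_1=1+\frac{\sqrt\lambda}{2n},\qquad\sigma_2=1-\frac{\sqrt\lambda}{2n}.$$

*Then, for all $k\ge1$,*

$$\frac1\lambda\sinh^2\Big(\frac{k\sqrt\lambda}{2n}\Big)E\|A(x_k-x^*)\|^2+\cosh^2\Big(\frac{k\sqrt\lambda}{2n}\Big)E\|A(v_k-x^*)\|^2_{(AA^T)^+}\le R^2.\tag{11}$$

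*In particular,*

$$E\|A(x_k-x^*)\|^2\le\frac{4\lambda R^2}{(\sigma_1^k-\sigma_2^k)^2},\qquad E\|A(v_k-x^*)\|^2_{(AA^T)^+}\le\frac{4R^2}{(\sigma_1^k+\sigma_2^k)^2}.\tag{12}$$

*For $\lambda=0$ the coefficients are read as limits, so the first bound in (12) is $4n^2R^2/k^2$.*

**Proof.** Let $\lambda>0$. By (4), $\Phi_0=R^2$, so Lemma 2 and (7) give

$$E\Phi_k\le\beta_0\cdots\beta_{k-1}R^2=\frac{R^2}{\cosh^2\theta_k}.$$

Multiply by $\cosh^2\theta_k$. Since $\gamma_{k-1}^2\cosh^2\theta_k=\lambda^{-1}\sinh^2\theta_k$ and $\theta_k\ge ks/2$, we obtain (11).

The numbers $\frac12(\sigma_1^k-\sigma_2^k)$ and $\frac12(\sigma_1^k+\sigma_2^k)$ are the sums of $\binom kj(s/2)^j$ over odd and even $j$, respectively. Because $\binom kj\le k^j/j!$, they are at most $\sinh(ks/2)$ and $\cosh(ks/2)$. This gives (12).

Finally, the parameters are continuous in $\lambda\ge0$, and each expectation is a finite average over index sequences. Letting $\lambda\downarrow0$ proves the case $\lambda=0$. □

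**Remark 2.** With $k+1$ in place of $k$, (12) is [2, Theorem 1] with the correction described in Section 1. By (4), $R^2\le\lambda_1^{-1}\|A(x_0-x^*)\|^2$. The printed bound [2, (11)] therefore holds after its right side is divided by $\lambda_1$, and it holds as printed when $\lambda_1\ge1$.

**Remark 3.** The table shows what takes the place of each part of the proof in [2].

| Task | Proof in [2] | Proof above |
|---|---|---|
| Size of the random step | Singular value decomposition and a trace calculation | $P$ does not increase length |
| One-step contraction | Three separate estimates and a three-point identity | One cancellation and the chain (10) |
| Combining the steps | Two auxiliary sequences and their monotonicity | A telescoping product |
| Rate | Two coupled inequalities and a Jordan decomposition | The line (8) |

The telescoping in (7) is equivalent to the relation between the weights in [7]. There, a nonlinear recurrence must still be compared with the closed form by induction. Here (8) shows directly that $\theta_k$ gains at least $s/2$ at each step. The parameter identity behind (9) appears in [4, Section 3], where it is used to reduce the cost of an iteration.

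## 3. Randomized Coordinate Descent with Momentum

The second method of [2] was introduced by Loizou and Richtárik [12]. It adds Polyak's heavy ball term [13] to (3). This section is independent of Section 2.

> **Algorithm 2** (RCDm)
>
> **Input:** $A$, $b$, $x_0$, and $\delta\ge0$. Put $x_{-1}=x_0$.
>
> For $k=0,1,2,\dots$, draw $i$ uniformly and independently of the past, and put
> $$x_{k+1}=x_k+\langle A_i,b-Ax_k\rangle e_i+\delta(x_k-x_{k-1}).$$

The following statement contains [2, Theorem 2].

**Theorem 2.** *Assume (2), and let $x^*$ be any least-squares solution of (1). Put $\rho=1-\lambda_1/n$, $a_1=\rho(1+3\delta)+2\delta^2$ and $a_2=\rho\delta+2\delta^2$, and suppose that $a_1+a_2<1$. Let $q=\frac12\big(a_1+\sqrt{a_1^2+4a_2}\big)$ and $\xi=q-a_1\ge0$. Then $a_1+a_2\le q<1$, and Algorithm 2 satisfies*

$$E\|A(x_k-x^*)\|^2\le q^k(1+\xi)\|A(x_0-x^*)\|^2,\qquad k\ge1.$$

**Proof.** The vectors $u_k=A(x_k-x^*)$ obey

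$$u_{k+1}=(I-A_iA_i^T)u_k+\delta(u_k-u_{k-1}).$$

The matrix $I-A_iA_i^T$ is an orthogonal projector. Its mean $M=I-AA^T/n$ is therefore positive semidefinite, and $M$ has norm $\rho$ on the range of $A$. Hence

$$\begin{aligned}E_k\|u_{k+1}\|^2&=(1+2\delta)\langle Mu_k,u_k\rangle-2\delta\langle Mu_k,u_{k-1}\rangle+\delta^2\|u_k-u_{k-1}\|^2\\ &\le\rho(1+2\delta)\|u_k\|^2+(\rho\delta+2\delta^2)\big(\|u_k\|^2+\|u_{k-1}\|^2\big)\\ &=a_1\|u_k\|^2+a_2\|u_{k-1}\|^2.\end{aligned}$$

We solve this recurrence as in [12]. Put $F_k=E\|u_k\|^2$. Since $a_1+\xi=q$ and $a_2=q\xi$,

$$F_{k+1}+\xi F_k\le q(F_k+\xi F_{k-1}).$$

Iterating from $F_{-1}=F_0$ gives the bound. The polynomial $t^2-a_1t-a_2$ is nonpositive at $0$ and positive at $1$, so its larger root $q$ is less than $1$. Then $a_1+a_2=a_1+q\xi\le q$. □

**Remark 4.** Bounding the cross term by the norm of $M$ also avoids a gap in [2, (31)], where a lower singular value bound is applied to a term that must be bounded from above.

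## 4. Examples

### 4.1. The Weight in the Initial Error Is Necessary

Let $m=n=2$, $b=0$ and $\varepsilon=10^{-4}$, and let the two unit columns of $A$ have inner product $1-\varepsilon$. Then $x^*=0$ and $\lambda_1=\varepsilon$. Run Algorithm 1 with $\lambda=\varepsilon$ and $x_0=(1,-1)^T$, so that $s=1/200$ and $A^TAx_0=\varepsilon x_0$.

Take expectations in the algorithm and use $1-\beta_k=\varepsilon\gamma_k/2$. This gives $Ex_k=c_kx_0$ and $Ev_k=d_kx_0$, where $c_0=d_0=1$ and

$$c_{k+1}=\Big(1-\frac\varepsilon2\Big)\big(\alpha_kd_k+(1-\alpha_k)c_k\big),\qquad d_{k+1}=\beta_kd_k.$$

By Lemma 1, $\beta_k>1-s$ and $\alpha_k=\beta_k/(\beta_k+n\gamma_k-1)\in(0,1]$. Also $1-\varepsilon/2>1-s$. By induction, $c_k,d_k\ge(1-s)^k$. Jensen's inequality now gives

$$E\|Ax_5\|^2\ge(1-s)^{10}\|Ax_0\|^2\ge0.95\,\|Ax_0\|^2.$$

On the other hand, $\sigma_1^5-\sigma_2^5\ge5\sqrt\lambda/2$, so the printed inequality [2, (11)] would give $E\|Ax_5\|^2\le0.64\,\|Ax_0\|^2$. It is therefore false as printed.

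### 4.2. The Constant in the Exponent Is Sharp

Let $A$ be the identity matrix of order $n\ge2$, and take $b=0$, $\lambda=1$ and $x_0\ne0$. A coordinate that has not yet been drawn keeps its initial value in both $x_k$ and $v_k$. Hence both expectations in (11) are at least $(1-1/n)^kR^2$.

If (11) held with $Ck\sqrt\lambda/n$ in place of $k\sqrt\lambda/(2n)$, we would have

$$\cosh(2Ck/n)\,(1-1/n)^k\le1\qquad\text{for all }k\ge1,\ n\ge2.$$

Take $k$th roots, let $k\to\infty$, and then let $n\to\infty$. This forces $C\le1/2$.

## 5. Conclusions

For matrices with unit columns, the NARCD theorem of [2], with the weight in its initial error restored, follows from one contraction inequality and one scalar estimate. The proof covers inconsistent and rank-deficient systems and every admissible $\lambda$. It also gives the stronger joint bound (11), in which the constant $1/2$ in the exponent cannot be replaced by a larger absolute constant. The momentum bound of [2] follows, under its original condition on $\delta$, from a single expansion of a square.

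## References

1. Leventhal, D.; Lewis, A.S. Randomized methods for linear constraints: Convergence rates and conditioning. *Math. Oper. Res.* **2010**, *35*, 641–654.
2. Wang, Q.; Li, W.; Bao, W.; Zhang, F. Accelerated randomized coordinate descent for solving linear systems. *Mathematics* **2022**, *10*, 4379.
3. Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* **2012**, *22*, 341–362.
4. Liu, J.; Wright, S.J. An accelerated randomized Kaczmarz algorithm. *Math. Comput.* **2016**, *85*, 153–178.
5. Lee, Y.T.; Sidford, A. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *arXiv* **2013**, arXiv:1305.1922.
6. Lu, Z.; Xiao, L. On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.* **2015**, *152*, 615–642.
7. Nesterov, Y.; Stich, S.U. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM J. Optim.* **2017**, *27*, 110–123.
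8. Tu, S.; Venkataraman, S.; Wilson, A.C.; Gittens, A.; Jordan, M.I.; Recht, B. Breaking locality accelerates block Gauss–Seidel. *arXiv* **2017**, arXiv:1701.03863.
9. Gower, R.M.; Hanzely, F.; Richtárik, P.; Stich, S. Accelerated stochastic matrix inversion: General theory and speeding up BFGS rules for faster second-order optimization. *arXiv* **2018**, arXiv:1802.04079.
10. Omiya, G.; Poirion, P.-L.; Takeda, A. Randomized subspace Nesterov accelerated gradient. *arXiv* **2026**, arXiv:2605.00740.
11. Kim, J.; Yang, I. Unifying Nesterov's accelerated gradient methods for convex and strongly convex objective functions: From continuous-time dynamics to discrete-time algorithms. *arXiv* **2023**, arXiv:2301.03576.
12. Loizou, N.; Richtárik, P. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. *Comput. Optim. Appl.* **2020**, *77*, 653–710.
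13. Polyak, B.T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **1964**, *4*, 1–17.
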